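\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,mathpazo}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\piE}{\pi^{\mathrm E}}
\newcommand{\dE}{d^{\mathrm E}}
\newcommand{\hP}{\widehat P}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hq}{\widehat q}
\newcommand{\td}{\widetilde d}
\newcommand{\gD}{\mathcal D}
\newcommand{\gE}{\mathcal E}

\title{A Short Proof for Adversarial Imitation Learning\\ with Unknown Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial imitation learning (AIL) trains a policy to reproduce the state-action distribution of an expert. Xu, Li, Yu and Luo showed that, with unknown transitions, their algorithm MB-TAIL reaches imitation gap $\eps$ from $\widetilde{\mathcal O}(H^{3/2}S/\eps)$ demonstrations and $\widetilde{\mathcal O}(H^3S^2A/\eps^2)$ episodes of interaction, for horizon $H$, $S$ states and $A$ actions. Their proof imports a variance analysis of reward-free exploration and a concentration theorem for missing mass. We give a short, self-contained proof for the same algorithm that needs neither. We read the exploration bonus as a probability of killing the episode. One use of the chain rule for relative entropy then controls the learned model, and one counting argument bounds both the length of exploration and the mass missed by the demonstrations. The proof also improves the logarithmic factor in the number of demonstrations and extends directly to state abstractions.
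\end{abstract}

\section{Introduction}

Imitation learning replaces the reward signal of a sequential decision problem by expert demonstrations. The simplest method, behavioral cloning (BC), copies the demonstrated actions. In the tabular setting it needs order $H^2S/\eps$ trajectories of a deterministic expert. If the transitions are known, matching state-action distributions lowers this to $\widetilde{\mathcal O}(H^{3/2}S/\eps)$ \citep{rajaraman2020}.

\citet[Theorem~1]{xu2023} obtained the same rate with unknown transitions. Their algorithm, MB-TAIL, learns a model with the reward-free method RF-Express \citep{menard2021}, estimates the expert's state-action distribution, and matches that estimate inside the model. The three errors combine by the triangle inequality. Most of the work lies in the cited bounds for the first two, and above all in the analysis of RF-Express; see Table~\ref{tab}.

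\begin{table}[htbp]
\centering\small
\caption{What each proof uses, including the proofs of the results it cites.}
\label{tab}
\begin{tabular}{@{}p{2.2cm}p{7.3cm}p{5.8cm}@{}}
\toprule
Error & \citet{xu2023} & This paper\\
\midrule
Exploration & An empirical Bernstein inequality, a Bellman equation for variances, auxiliary error recursions, and concentration of visit counts \citep{menard2021} & The chain rule for killed episodes, and the counting inequality \eqref{eq:count}\\[2pt]
Estimation & Chernoff bounds, the expected missing mass, and its concentration \citep{rajaraman2020} & A Chernoff bound and the same counting inequality\\[2pt]
Optimization & The minimax theorem and a regret bound & The regret bound alone\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Contribution.} We prove the guarantee for MB-TAIL from first principles, without changing the algorithm (Theorem~\ref{thm:main}). The main observation is that the clipped recursion of RF-Express computes, up to scaling and a constant factor, the largest probability that an episode is killed, when each step kills it with probability proportional to the bonus. The killing probability also bounds the relative entropy between the killed episode in the model and in the environment. This single bound shows both that the model is accurate and that exploration ends. No variance of a value function appears.

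Our hypotheses are slightly weaker than the original ones. The factor $S\log(HS/\delta)$ in the sample sizes for estimation becomes $S+\log(H/\delta)$, and the condition $H\ge5$ is dropped. Remark~\ref{rem:compare} gives the exact comparison.

\section{Related Work}

The estimator in MB-TAIL descends from MIMIC-MD \citep{rajaraman2020}. \citet{swamy2022} analyze a replay form of it over a finite class of test functions at each step, as we do, but still invoke missing-mass concentration. Our replacement for that step is the conversion of a mistake bound into an error bound, in the spirit of \citet{littlestone1989}. Later work treats AIL with general function approximation \citep{li2025}. Its bound on demonstrations contains a variance term of order $\eps^{-2}$, so it does not imply the theorem studied here.

For exploration, the closest work is \citet{menard2021}. They already explain their bonus by the chain rule for relative entropy. That explanation ignores the clipping and assumes that every state-action pair has been visited, and their proof goes through variances instead. Killing removes both restrictions and turns their explanation into a proof. The confidence event and the harmonic sum below also follow their paper. \citet{ridel2026} prove a matching lower bound for reward-free exploration, and analyze a different algorithm whose bound has an additional $H^4S^2A/\eps$ term.

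Sending poorly known states to an absorbing state goes back to \citet{kearns2002} and \citet{brafman2002}, and \citet{nouri2008} do so with a fractional probability. A recent preprint on low-rank MDPs \citep{lowrank2026} uses a closely related device: it marks trajectories with random flags and compares their laws in Hellinger distance. Our step is to identify the existing RF-Express recursion with a killing probability. The remaining tools are standard, and we include their proofs: an exponential martingale bound in the style of \citet{freedman1975}, the method of types \citep{cover2006}, and online gradient descent \citep{zinkevich2003} played against best responses \citep{syed2007}.

\section{Background}

\textbf{Episodic Markov Decision Process.} There are $S$ states, $A$ actions and $H$ steps. Write $x=(h,s,a)$, and $x_h=(h,s_h,a_h)$ for the triple visited at step $h$. An episode of a policy $\pi$ draws $s_1\sim\rho$, then $a_h\sim\pi_h(\cdot|s_h)$ and $s_{h+1}\sim P(\cdot|x_h)$ for $h=1,\dots,H$. Let $d_h^{\pi,P}$ be the law of $(s_h,a_h)$, and stack these laws into $d^{\pi,P}\in\mathbb R^{HSA}$. The reward is a vector $r\in[0,1]^{HSA}$, and the value of $\pi$ is $V^\pi=\langle r,d^{\pi,P}\rangle$.

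As in \citet{xu2023}, the learned model replaces $P$ and keeps $\rho$. They write RF-Express for a fixed initial state; for general $\rho$ we average its stopping statistic over $\rho$. An unknown $\rho$ reduces to a fixed initial state by prepending one step with zero reward, which affects only constants.

\textbf{Imitation Learning.} The learner knows neither $P$ nor $r$. It receives $m$ independent trajectories of a deterministic expert $\piE$, with $m$ even, and may run its own episodes. It seeks a policy $\bar\pi$ with small imitation gap $V^{\piE}-V^{\bar\pi}$.

\textbf{Notation.} We put $\dE=d^{\piE,P}$. Relative entropy is $\KL$, logarithms are natural, and $\lesssim$ hides only universal constants.

\section{Warm-up: Counting Rare Events}
\label{sec:warm}

We begin with a standard Chernoff bound. All proofs are in the Appendix.

\begin{lem}\label{lem:chernoff}
Let $X_1,\dots,X_k\in[0,1]$ be an adapted sequence, and let $\mu_i$ be the mean of $X_i$ given the past. Fix $u>0$ and $|\lambda|\le1$. With probability at least $1-e^{-u}$,
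\begin{equation}\label{eq:chernoff}
\lambda\sum_i(X_i-\mu_i)\le\lambda^2\sum_i\mu_i+u .
\end{equation}
For $\lambda=-1/2$ this reads
\begin{equation}\label{eq:count}
\sum_i\mu_i\le2\sum_iX_i+4u .
\end{equation}
\end{lem}

By \eqref{eq:count}, an event that can occur only a few times, and whose probability never increases, must end up unlikely. Here is the first of two applications. Say that a set of trajectories \emph{covers} $(h,s)$ if one of them is in state $s$ at step $h$.

\begin{lem}\label{lem:missing}
Draw $k$ expert trajectories, and let $p$ be the conditional probability that a fresh one meets a pair that they do not cover. With probability at least $1-e^{-u}$, we have $p\le(2SH+4u)/k$.
\end{lem}

\section{Main Results: A Direct Analysis of MB-TAIL}
\label{sec:main}

MB-TAIL has three stages, defined in the next three subsections. They produce a model $\hP$, an estimate $\td$ of $\dE$, and a policy $\bar\pi$. Their errors are
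\begin{gather*}
\eps_{\rm RFE}=\max_\pi\|d^{\pi,\hP}-d^{\pi,P}\|_1,\qquad
\eps_{\rm EST}=\|\td-\dE\|_1,\\
\eps_{\rm OPT}=\|d^{\bar\pi,\hP}-\td\|_1-\min_\pi\|d^{\pi,\hP}-\td\|_1 .
\end{gather*}
Taking $\pi=\piE$ shows that the minimum is at most $\eps_{\rm RFE}+\eps_{\rm EST}$. This gives the decomposition of \citet{xu2023}:
\begin{equation}\label{eq:split}
V^{\piE}-V^{\bar\pi}\le\|\dE-d^{\bar\pi,P}\|_1
\le\eps_{\rm EST}+\|\td-d^{\bar\pi,\hP}\|_1+\eps_{\rm RFE}
\le2\eps_{\rm RFE}+2\eps_{\rm EST}+\eps_{\rm OPT}.
\end{equation}
From now on, fix $\eps,\delta\in(0,1)$.

\subsection{Controlling Exploration Error by Killing}

After $t$ episodes of RF-Express, let $N^t(x)$ be the number of visits to $x$. Let $\hP^t(\cdot|x)$ be the empirical law of the next state, taken uniform if $N^t(x)=0$. Put
\[
\beta(j)=\log\frac{3SAH}{\delta}+S\log\big(8e(j+1)\big),\qquad
\kappa^t(x)=\min\Big\{1,\;15H\,\frac{\beta(N^t(x))}{N^t(x)}\Big\},
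\]
with $\kappa^t(x)=1$ if $N^t(x)=0$. Starting from $W^t_{H+1}=0$, the algorithm computes
\begin{equation}\label{eq:W}
W^t_h(s,a)=\min\Big\{H,\;H\kappa^t(x)+\Big(1+\frac1H\Big)\sum_{s'}\hP^t(s'|x)\max_{a'}W^t_{h+1}(s',a')\Big\}.
\end{equation}
Because of the outer minimum, this is the same as the usual recursion with bonus $15H^2\beta(N^t(x))/N^t(x)$. Let $W^t=\sum_s\rho(s)\max_aW^t_1(s,a)$. If
\begin{equation}\label{eq:stop}
3e\sqrt{W^t}+W^t\le\eps/2,
\end{equation}
the algorithm stops and returns $\hP=\hP^t$. Otherwise it runs one episode of a policy $\pi^{t+1}$ that is greedy for the functions $W^t_h$, with ties broken arbitrarily. In the analysis we let the episodes continue forever, so that \eqref{eq:stop} only selects the output.

Now imagine that an episode is \emph{killed} with probability $\kappa^t(x)$ when it arrives at $x$, before the transition is drawn. Let $q_t^\pi$ and $\hq_t^\pi$ be the probabilities that an episode of $\pi$ is killed under $P$ and under $\hP^t$. In particular,
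\begin{equation}\label{eq:q}
q_t^\pi=\mathbb E^{\pi,P}\Big[1-\prod_{h=1}^H\big(1-\kappa^t(x_h)\big)\Big].
\end{equation}
Let $\gE$ be the event that
\[
\KL\big(\hP^t(\cdot|x)\,\|\,P(\cdot|x)\big)\le\frac{2\beta(N^t(x))}{N^t(x)}\qquad\text{for all $t$ and $x$ with }N^t(x)\ge1 .
\]
On $\gE$, any transition that a living episode can take has relative entropy at most $2/(15H)$ times the killing probability at that step. The chain rule extends this inequality to whole episodes, with the following consequences.

\begin{lem}\label{lem:kill}
On $\gE$, for every $t\ge0$ and every policy $\pi$,
\begin{gather}
\|d^{\pi,\hP^t}-d^{\pi,P}\|_1\le2W^t+\tfrac32\sqrt{W^t},\label{eq:accuracy}\\
\tfrac12Hq_t^\pi\le W^t\le18Hq_t^{\pi^{t+1}}.\label{eq:sandwich}
\end{gather}
\end{lem}

The killing probabilities never increase with $t$, so the argument of the warm-up applies again.

\begin{lem}\label{lem:time}
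Fix $n\ge1$. With probability at least $1-\delta/2$, the event $\gE$ holds and
\[
W^n\lesssim\frac{H^3SA\,\beta(n)\log(en)}{n}.
\]
\end{lem}

\subsection{Controlling Estimation Error}

MB-TAIL splits the demonstrations at random into halves $\gD_1$ and $\gD_2$. It collects a set $\gD'$ of $n'$ episodes with a BC policy, which plays the expert's action at every pair covered by $\gD_1$. Let $G_h$ be the event that $(1,s_1),\dots,(h,s_h)$ are all covered by $\gD_1$. Writing $\mathbb P_{\gD}$ for frequency in a set $\gD$ of trajectories, the estimator is
\begin{equation}\label{eq:est}
\td_h(s,a)=\mathbb P_{\gD'}\big(s_h=s,\,a_h=a,\,G_h\big)+\mathbb P_{\gD_2}\big(s_h=s,\,a_h=a,\,G_h^c\big).
\end{equation}
Thus $\gD_2$ is used only on an event that is rare by Lemma~\ref{lem:missing}.

\begin{lem}\label{lem:est}
Let $\ell=S+\log(10H/\delta)$ and $n'\ge\ell$. With probability at least $1-\delta/2$,
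\[
\eps_{\rm EST}\le\frac{28H^{3/2}\ell}{m}+4H\sqrt{\frac{\ell}{n'}} .
\]
\end{lem}

\subsection{Controlling Optimization Error}

Let $\mathcal W=[-1,1]^{HSA}$, $w^{(1)}\in\mathcal W$ and $\eta=\sqrt{SA/(8T)}$. In round $i=1,\dots,T$, MB-TAIL finds a policy that is $\eps_{\rm RL}$-optimal for the reward $w^{(i)}$ under $\hP$. Let $d^{(i)}$ be its state-action distribution under $\hP$. The next reward $w^{(i+1)}$ is the Euclidean projection of $w^{(i)}-\eta(d^{(i)}-\td)$ onto $\mathcal W$. With $\bar d=\frac1T\sum_id^{(i)}$, the output is $\bar\pi_h(a|s)\propto\bar d_h(s,a)$, chosen arbitrarily at states of zero mass.

\begin{lem}\label{lem:opt}
For every realization of $\hP$ and $\td$, we have $\eps_{\rm OPT}\le\eps_{\rm RL}+7H\sqrt{SA/T}$.
\end{lem}

\subsection{MB-TAIL: Combining the Three Bounds}

\begin{thm}\label{thm:main}
The following holds for a large enough universal constant $C$. Let $\ell=S+\log(10H/\delta)$, and suppose that
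\[
m\ge\frac{CH^{3/2}\ell}{\eps},\qquad n'\ge\frac{CH^2\ell}{\eps^2},\qquad T\ge\frac{CH^2SA}{\eps^2},\qquad\eps_{\rm RL}\le\frac\eps2 .
\]
Put
\[
\Lambda=\log\Big(\frac{eHSA}{\eps}\log\frac e\delta\Big),\qquad
n_0=\Big\lceil\frac{CH^3SA\,\Lambda}{\eps^2}\Big(S\Lambda+\log\frac1\delta\Big)\Big\rceil .
\]
\begin{itemize}
\item[(a)] With probability at least $1-\delta$, RF-Express stops within $n_0$ episodes and the output of MB-TAIL satisfies $V^{\piE}-V^{\bar\pi}\le\eps$.
\item[(b)] If the test \eqref{eq:stop} is replaced by any fixed budget of $n\ge n_0$ episodes, then again $V^{\piE}-V^{\bar\pi}\le\eps$ with probability at least $1-\delta$.
\end{itemize}
\end{thm}

\begin{rem}\label{rem:compare}
Theorem~1 of \citet{xu2023} reaches the same conclusion assuming $H\ge5$, the conditions above with $S\log(HS/\delta)\gtrsim\ell$ in place of $\ell$, and
\begin{equation}\label{eq:printed}
n\gtrsim\frac{H^3SA}{\eps^2}\Big(S+\log\frac{HSA}{\delta\eps}\Big)
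\end{equation}
for the number $n$ of exploration episodes. In their algorithm $n$ is determined by the test \eqref{eq:stop}. Part (a) gives the conclusion whatever $n$ turns out to be, so it contains their theorem. It also gives their interaction complexity $n+n'=\widetilde{\mathcal O}(H^3S^2A/\eps^2)$.

The stopping-time bound that they cite \citep[Theorem~1]{menard2021} has order $H^3SA\,\eps^{-2}(S+\log(SAH/\delta))\Lambda^2$, and $n_0$ is at most of that order. Expression \eqref{eq:printed} omits the factor $\Lambda^2$. The next proposition shows that \eqref{eq:printed} cannot be read as a fixed budget, so part (b) must have an extra factor. It plays no role in the proof of Theorem~\ref{thm:main}.
\end{rem}

\begin{prop}\label{prop:log}
Let $H=5$, $A=2$ and $\eps=\delta=1/2$, so that the right side of \eqref{eq:printed} is $\mathcal O(S^2)$. Let $m,n',T,\eps_{\rm RL}$ be as in Theorem~\ref{thm:main}, and let RF-Express break ties toward the first action. For every integer $K\ge1$ and all large $S$, there is an MDP on which MB-TAIL with the fixed budget $n=KS^2$ has imitation gap at least $9/10$ with probability at least $2/3$.
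\end{prop}

\section{MB-TAIL with State Abstraction}
\label{sec:abs}

The second theorem of \citet{xu2023} needs no separate analysis. Let $\phi_1,\dots,\phi_H$ be known maps from states to a finite set $\Phi$. Assume that states with the same image under $\phi_h$ have the same expert action at step $h$. Assume also that, for each action, they have the same reward and, if $h<H$, the same law of $\phi_{h+1}(s_{h+1})$.

\begin{cor}\label{cor:abs}
Run MB-TAIL on the observations $\phi_h(s_h)$ in place of $s_h$. Then Theorem~\ref{thm:main} holds with $|\Phi|$ in place of $S$.
\end{cor}

\section{Conclusion}

The guarantee for MB-TAIL follows from the chain rule for killed episodes, a counting argument used twice, and the regret of gradient descent. The proof makes the model accurate for all policies, although \eqref{eq:split} needs this only for $\piE$ and $\bar\pi$. It would be interesting to know how much interaction can be saved by letting the demonstrations guide exploration.

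\appendix

\section{Proofs for Section~\ref{sec:warm}}

\subsection{Proof of Lemma~\ref{lem:chernoff}}

We have $e^z\le1+z+z^2$ for $|z|\le1$, and $X_i^2\le X_i$. So the conditional mean of $e^{\lambda X_i}$ is at most $e^{(\lambda+\lambda^2)\mu_i}$. Hence $\exp\big(\sum_i[\lambda X_i-(\lambda+\lambda^2)\mu_i]\big)$ has mean at most one, and Markov's inequality gives \eqref{eq:chernoff}. \qed

\subsection{Proof of Lemma~\ref{lem:missing}}

Let $X_i$ indicate that trajectory $i$ meets a pair not covered by the earlier trajectories. There are $SH$ pairs, so $\sum_iX_i\le SH$. The covered set only grows, so $\mu_i\ge p$ for every $i$. Now \eqref{eq:count} gives $kp\le2SH+4u$. \qed

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:kill}}

Fix $t$, drop it from the notation, and write $\pi^+=\pi^{t+1}$.

\emph{Step 1: the recursion computes a killing probability.} We show that
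\begin{equation}\label{eq:model}
H\hq^\pi\le W\le6H\hq^{\pi^+}.
\end{equation}
Let $f^\pi_h(s,a)$ be the probability under $\hP$ that an episode arriving alive at $x=(h,s,a)$ is killed then or later, with $f^\pi_{H+1}=0$. Then $f^\pi_h(s,a)=\kappa+(1-\kappa)y$, where $\kappa=\kappa(x)$ and $y$ is the mean of $f^\pi_{h+1}(s',a')$ for $s'\sim\hP(\cdot|x)$ and $a'\sim\pi_{h+1}(\cdot|s')$. For $\kappa,y\in[0,1]$,
\[
\kappa+(1-\kappa)y\le\min\{1,\kappa+y\},\qquad
\min\{1,\kappa+2y\}\le2\big(\kappa+(1-\kappa)y\big).
\]
For the second inequality, the right side is at least $1$ if $y\ge1/2$, and $2\kappa y\le\kappa$ otherwise.

The first inequality and backward induction in \eqref{eq:W} give $f^\pi_h\le W_h/H$. The second gives $W_h/H\le2c_hf_h^{\pi^+}$ with $c_h=(1+1/H)^{H-h}\le3$. Indeed, since $\pi^+$ is greedy, the induction step is
\[
W_h/H\le\min\{1,\kappa+2c_hy\}\le c_h\min\{1,\kappa+2y\}\le2c_hf^{\pi^+}_h .
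\]
Averaging at $h=1$ proves \eqref{eq:model}.

\emph{Step 2: the chain rule.} Let $Q$ and $\hQ$ be the laws of the killed episode of $\pi$ under $P$ and $\hP$. Let $\alpha(x)$ be the $\hQ$-probability of arriving alive at $x$, so that $\hq^\pi=\sum_x\alpha(x)\kappa(x)$. The two processes share the initial law, the policy and the killing probabilities. Hence, on $\gE$,
\[
\KL(\hQ\|Q)=\sum_{x:\,\kappa(x)<1}\alpha(x)\big(1-\kappa(x)\big)\KL\big(\hP(\cdot|x)\,\|\,P(\cdot|x)\big)\le\frac{2\hq^\pi}{15H}.
\]
The inequality $\log z\ge2(1-z^{-1/2})$ gives $\|\hQ^{1/2}-Q^{1/2}\|_2^2\le\KL(\hQ\|Q)$. Restrict these two vectors to an event $F$ and use the reverse triangle inequality:
\begin{equation}\label{eq:event}
\big|\hQ(F)^{1/2}-Q(F)^{1/2}\big|\le\sqrt{\frac{2\hq^\pi}{15H}}\qquad\text{for every event }F.
\end{equation}

\emph{Step 3: two choices of event.} First let $F$ be the event of being killed. Since $\sqrt{2/15}<0.4$, we get $\hq^\pi/3\le q^\pi\le2\hq^\pi$ for every $\pi$. With \eqref{eq:model}, this proves \eqref{eq:sandwich}.

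Next let $F$ be the event that the episode is never killed and $(s_h,a_h)$ lies in a given set $B$. Then $d_h^{\pi,\hP}(B)\le\hQ(F)+\hq^\pi$ and $d_h^{\pi,P}(B)\ge Q(F)$. Also, $\hQ(F)-Q(F)$ is at most twice the left side of \eqref{eq:event}. Using $\hq^\pi\le W/H$, we obtain
\[
\|d_h^{\pi,\hP}-d_h^{\pi,P}\|_1=2\max_B\big(d_h^{\pi,\hP}(B)-d_h^{\pi,P}(B)\big)
\le2\hq^\pi+4\sqrt{\frac{2\hq^\pi}{15H}}\le\frac{2W+\frac32\sqrt W}{H}.
\]
Summing over $h$ proves \eqref{eq:accuracy}. \qed

\subsection{Proof of Lemma~\ref{lem:time}}

\emph{Step 1: the event $\gE$.} For each $x$, draw in advance an i.i.d.\ sequence from $P(\cdot|x)$, and use its $j$th term at the $j$th visit to $x$. A string of length $j$ with empirical law $\nu$ is $e^{-j\KL(\nu\|P(\cdot|x))}$ times as likely under $P(\cdot|x)$ as under $\nu$. So this factor bounds the probability that the first $j$ terms have empirical law $\nu$. There are at most $(j+1)^{S-1}$ such laws. Therefore
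\[
\mathbb P(\gE^c)\le SAH\sum_{j\ge1}(j+1)^{S-1}e^{-2\beta(j)}\le\frac\delta9\sum_{j\ge1}(j+1)^{-2}\le\frac\delta9 .
\]

\emph{Step 2: monotonicity.} Since $\beta$ is concave and $\beta(0)>0$, the ratio $\beta(j)/j$ decreases. By \eqref{eq:q}, $q_t^\pi$ is then nonincreasing in $t$ for each $\pi$. On $\gE$, \eqref{eq:sandwich} gives, for every $t<n$,
\begin{equation}\label{eq:mono}
W^n\le18Hq_n^{\pi^{n+1}}\le18Hq_t^{\pi^{n+1}}\le36W^t\le648Hq_t^{\pi^{t+1}}.
\end{equation}

\emph{Step 3: counting.} Let $X_{t+1}=1-\prod_h(1-\kappa^t(x_h))$, evaluated along episode $t+1$. It lies in $[0,1]$, has conditional mean $q_t^{\pi^{t+1}}$, and is at most $\sum_h\kappa^t(x_h)$. A triple is visited at most once per episode. Its first visit contributes $1$ to these sums, and its $(j+1)$th visit contributes at most $15H\beta(j)/j$. Thus
\[
\sum_{t=0}^{n-1}X_{t+1}\le SAH\big(1+15H\beta(n)\log(en)\big)\le16H^2SA\,\beta(n)\log(en).
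\]
Apply \eqref{eq:count} with $u=\log(3/\delta)\le\beta(n)$. With probability at least $1-\delta/3$,
\[
\sum_{t=0}^{n-1}q_t^{\pi^{t+1}}\le36H^2SA\,\beta(n)\log(en).
\]
Averaging \eqref{eq:mono} over $t<n$ proves the lemma, since $\delta/9+\delta/3\le\delta/2$. \qed

\subsection{Proof of Lemma~\ref{lem:est}}

Apply Lemma~\ref{lem:missing} to $\gD_1$ with $k=m/2$ and $u=\ell$. Except with probability $e^{-\ell}$, we have $p\le6H\ell/k$. Condition on such a $\gD_1$.

On $G_h$ the BC policy has played only expert actions up to step $h$. So $\td_h$, like $\dE_h$, is supported on the pairs $(s,\piE_h(s))$, and we regard both as measures on states. For the same reason, for any set $B$ of states, the event $\{s_h\in B\}\cap G_h$ has the same probability under the BC policy and under the expert.

Thus $\td_h(B)$ is a sum of two empirical frequencies whose means add up to $\dE_h(B)$. The first uses $n'$ samples and has mean at most $1$. The second uses $k$ samples and has mean at most $p$. Apply \eqref{eq:chernoff} to the first with $\lambda=\pm\sqrt{\ell/n'}$ and to the second with $\lambda=\pm H^{-1/2}$. Except with probability $4e^{-\ell}$,
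\[
|\td_h(B)-\dE_h(B)|\le2\sqrt{\frac\ell{n'}}+\frac p{\sqrt H}+\frac{\sqrt H\,\ell}k\le2\sqrt{\frac\ell{n'}}+\frac{14\sqrt H\,\ell}m .
\]
Over all $h$ and $B$, the total failure probability is at most $(1+4H2^S)e^{-\ell}\le\delta/2$. Finally, use $\|\td_h-\dE_h\|_1\le2\max_B|\td_h(B)-\dE_h(B)|$ and sum over $h$. \qed

\subsection{Proof of Lemma~\ref{lem:opt}}

Every $d^{(i)}$ satisfies the linear equations $\sum_ad_1(s,a)=\rho(s)$ and $\sum_{a'}d_{h+1}(s',a')=\sum_{s,a}d_h(s,a)\hP(s'|h,s,a)$. So does their average, and induction on $h$ gives $d^{\bar\pi,\hP}=\bar d$.

Let $g_i=d^{(i)}-\td$. Both vectors are nonnegative, with mass $1$ and at most $2$ at each step, so $\|g_i\|_2^2\le5H$. Projection onto $\mathcal W$ does not increase the distance to any $w\in\mathcal W$. Hence
\[
\|w^{(i+1)}-w\|_2^2\le\|w^{(i)}-w\|_2^2-2\eta\langle w^{(i)}-w,g_i\rangle+5H\eta^2 .
\]
Sum over $i$ and use $\|w^{(1)}-w\|_2^2\le4HSA$:
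\[
\frac1T\sum_i\langle w^{(i)}-w,g_i\rangle\le\frac{2HSA}{\eta T}+\frac{5H\eta}2\le7H\sqrt{\frac{SA}T}.
\]
Take $w=\operatorname{sign}(\td-\bar d)$, so that $-\frac1T\sum_i\langle w,g_i\rangle=\|\bar d-\td\|_1$. For any policy $\pi$, the choice of $d^{(i)}$ gives
\[
\langle w^{(i)},g_i\rangle\ge\langle w^{(i)},d^{\pi,\hP}-\td\rangle-\eps_{\rm RL}\ge-\|d^{\pi,\hP}-\td\|_1-\eps_{\rm RL}.
\]
Substituting these two facts proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For $C\ge3$ we have $\log(en_0)\lesssim\Lambda\log C$ and $\beta(n_0)\lesssim(S\Lambda+\log(1/\delta))\log C$. Both $\beta(n)/\sqrt n$ and $\log(en)/\sqrt n$ decrease for $n\ge3$. So for $n\ge n_0$ the bound of Lemma~\ref{lem:time} is $\lesssim\eps^2(\log C)^2/C$. For large $C$, that lemma gives $\gE$ and $W^n\le(\eps/20)^2$ with probability at least $1-\delta/2$. The test \eqref{eq:stop} then holds at time $n$.

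For (a), take $n=n_0$; the algorithm has stopped by then. For (b), take the given $n$. In both cases \eqref{eq:stop} holds at the time $t$ whose model is returned, so $\sqrt{W^t}\le\eps/(6e)\le\eps/16$. Since \eqref{eq:accuracy} holds on $\gE$ at all times, $\eps_{\rm RFE}\le\eps/8$.

For large $C$, Lemma~\ref{lem:est} gives $\eps_{\rm EST}\le\eps/16$ with probability at least $1-\delta/2$, and Lemma~\ref{lem:opt} gives $\eps_{\rm OPT}\le5\eps/8$. By \eqref{eq:split}, with probability at least $1-\delta$ the imitation gap is at most $\eps/4+\eps/8+5\eps/8=\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:log}}

Let $\rho$ be uniform, and let every transition lead to one state $z$. The expert plays action $2$ at step $1$ and action $1$ afterwards. The only reward is $1$, for playing action $2$ at step $1$.

By \eqref{eq:chernoff} with $\lambda=\pm1/2$ and $u=KS/8$, every state starts between $1$ and $2KS$ of the episodes, with probability $1-o(1)$ as $S\to\infty$. For $j\le2KS$ and large $S$ we have $\beta(j)/j\ge(\log S)/(2K)\ge1$. So $W_1^t\equiv H$ throughout, and action $2$ is never tried at step $1$. The model is therefore uniform after that action, and also at every state other than $z$ at later steps.

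The first episode plays only action $1$. So the model is exact for the policy $\pi^0$ that always plays action $1$, and $\|d^{\pi^0,\hP}-\dE\|_1=2$. With probability at least $3/4$, Lemmas~\ref{lem:est} and~\ref{lem:opt} then give
\[
\|d^{\bar\pi,\hP}-\dE\|_1\le2+2\eps_{\rm EST}+\eps_{\rm OPT}\le2+\tfrac12 .
\]
On the other hand, $\bar\pi$ plays action $2$ at step $1$ with probability $v=V^{\bar\pi}$. In the model, it thus avoids $z$ at steps $2$ to $5$ with probability at least $v(1-1/S)^4$. For $S\ge32$,
\[
\|d^{\bar\pi,\hP}-\dE\|_1\ge2(1-v)+8v(1-1/S)^4\ge2+5v .
\]
Hence $v\le1/10$ with probability at least $3/4-o(1)$, whereas $V^{\piE}=1$. \qed

\section{Proof for Section~\ref{sec:abs}}

\subsection{Proof of Corollary~\ref{cor:abs}}

Given the whole past, the reward and the law of $\phi_{h+1}(s_{h+1})$ depend only on $(h,\phi_h(s_h),a_h)$. They therefore define an MDP on $\Phi$. Any policy that sees only $\phi_h(s_h)$ has the same value, and generates observations with the same law, in the two MDPs. The expert and all policies used by the algorithm are of this kind. Apply Theorem~\ref{thm:main} to the MDP on $\Phi$. \qed

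\end{document}
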